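# Sort It Again: Iterated Quicksort Converges to the Bradley–Terry Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When comparisons follow a Bradley–Terry model, Quicksort orders every pair of items with the same probability as a direct comparison. What does it do to comparisons that follow no such model? We show that it moves the pairwise probabilities closer, in Kullback–Leibler divergence, to every Bradley–Terry model at once. If the new probabilities are repeatedly fed back into Quicksort, they converge to the maximum-likelihood Bradley–Terry fit of the original ones. For $n$ items, the worst-case number of rounds is linear in $n$ up to logarithmic factors, and a small average error is reached in a number of rounds independent of $n$. The proofs rest on an entropy identity for Quicksort and on a sharp inequality that bounds the divergence from the Bradley–Terry family by the imbalance of triangles.

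## 1 Introduction

Maystre and Grossglauser (2017) propose to learn a ranking by sorting the items repeatedly. Their analysis assumes a Bradley–Terry (BT) model and uses a theorem of Ailon (2008): under this model, the pairwise marginals of Quicksort's output equal the comparison probabilities. One of their experiments goes further. It runs Quicksort on real preferences, which need not be BT, and takes the maximum-likelihood (ML) BT fit as the ground truth.

We ask whether Quicksort itself has anything to do with that fit. Let $\Phi$ map a matrix of comparison probabilities to the pairwise marginals of Quicksort's output. Ailon's theorem says that BT models are fixed points of $\Phi$. Are there others, and where do the remaining matrices go?

First, we show that $\Phi$ increases entropy, that BT models and their limits are its only fixed points, and that its iterates converge to the ML fit from every starting point. The logistic law thus emerges from a procedure that only picks random pivots and compares items to them.

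Second, we determine the speed of convergence. The divergence from the fit falls below $\varepsilon$ after $O(n\log^2(2n/\varepsilon))$ rounds, and the factor $n$ is necessary. The divergence *per pair* falls below $\varepsilon$ after $O(\varepsilon^{-3}\log^3(1/\varepsilon))$ rounds. These bounds need neither transitivity nor a bound on the range of the utilities.

### 1.1 Preliminaries and Notation

There are $n\ge3$ items. A *comparison matrix* $P$ has entries $p_{ij}=1-p_{ji}\in[0,1]$, where $p_{ij}$ is the probability that $i$ beats $j$. Outcomes are independent. We call $P$ *interior* if no entry is $0$ or $1$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

Quicksort picks a pivot uniformly at random, compares every other item to it once, and recurses on the winners and on the losers. Let $\sigma$ be its output, with winners ranked higher. For $i\neq j$, we set
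$$\Phi(P)_{ij}=\mathbf P[\sigma(i)>\sigma(j)],\qquad P_0=P,\qquad P_{t+1}=\Phi(P_t).$$
Thus $P_{t+1}$ describes a judge who answers each query by sorting the items afresh with judge $P_t$.

We write $\ell(x,y)=x\log(x/y)-x+y$, with $\ell(0,y)=y$ and $\ell(x,0)=\infty$ for $x>0$. By Taylor's theorem,
$$\ell(x,y)\ge \frac{(x-y)^2}{2\max(x,y)}.\tag{1}$$
Let $h$ be the binary entropy and $\mathrm{kl}(p,q)=\ell(p,q)+\ell(1-p,1-q)$. Pinsker's inequality states that $\mathrm{kl}(p,q)\ge2(p-q)^2$. Define
$$H(P)=\sum_{i<j}h(p_{ij}),\qquad \mathrm{KL}(P\Vert Q)=\sum_{i<j}\mathrm{kl}(p_{ij},q_{ij}),\qquad \|P-Q\|^2=\sum_{i<j}(p_{ij}-q_{ij})^2 .$$

The matrix $\mathrm{BT}(\theta)$ has entries $e^{\theta_i}/(e^{\theta_i}+e^{\theta_j})$, and $\mathcal B$ is the closure of the set of these matrices. The *score* of item $i$ is $s_i=\sum_{j\ne i}p_{ij}$. The *misfit* of $P$ is
$$D(P)=\inf_\theta \mathrm{KL}(P\Vert \mathrm{BT}(\theta))\le n^2/2 .$$
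The following is classical (Zermelo, 1929; Joe, 1988; Aldous and Kolesnik, 2018).

**Proposition 1.** *Exactly one matrix $P^*\in\mathcal B$, the ML fit, has the same scores as $P$. Every comparison matrix $X$ with these scores satisfies*
$$D(X)=H(P^*)-H(X)\ge2\|X-P^*\|^2 .$$
*If $P$ is interior, so is $P^*$.*

*Proof.* We have
$$\mathrm{KL}(P\Vert\mathrm{BT}(\theta))+H(P)=\sum_{i<j}\log(e^{\theta_i}+e^{\theta_j})-\sum_i s_i\theta_i.\tag{2}$$
For interior $P$, a minimizing $\theta$ exists, and the first-order condition says that $\mathrm{BT}(\theta)$ has the scores of $P$. Compactness of $\mathcal B$ extends existence to all $P$. By (2), $D+H$ depends only on the scores. Since $D(P^*)=0$, the equality follows. In particular, $P^*$ maximizes $H$ given the scores, and $h''\le-4$ yields the inequality and uniqueness. ∎

For a directed triangle $c=(i\to j\to k\to i)$, let $P(c)=p_{ij}p_{jk}p_{ki}$, and let $\bar c$ be its reversal. Sums over $c$ run over all $2\binom n3$ directed triangles. A triangle is *balanced* if $P(c)=P(\bar c)$. An interior matrix is BT if and only if all its triangles are balanced: take $\theta_i=\log(p_{i1}/p_{1i})$.

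**Outline of the paper.** Section 2 discusses earlier work, Section 3 presents the results, and Section 4 concludes. The appendices contain the longer proofs.

## 2 Related Work

**Quicksort.** Ailon, Charikar and Newman (2008) introduced the decomposition of a run into pairs and triples that we use. Ailon and Mohri (2007) deduce that Quicksort preserves the expected bipartite ranking loss, which amounts to preserving scores. Ailon's fixed-point theorem underlies the learning algorithms of Szörényi et al. (2015) and Maystre and Grossglauser (2017). These works are the closest to ours. We know of no earlier converse to that theorem, and of no study of the iterates of $\Phi$.

**Fitting the BT model.** Zermelo's iteration and its faster variants (Newman, 2022; Han, Lu and Xu, 2026) update a parameter vector, so the BT form is built into them. The map $\Phi$ has no parameters. Hamilton, Tawn and Firth (2023) survey other ways in which the model arises.

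**Triangle conditions.** Georgakopoulos and Tyros (2016) bound the $L_1$ distance to the BT family using the largest single-entry change needed to balance each triangle. We need to bound the divergence from the ML fit, with each triangle weighted by its chance of being cyclic, which can be arbitrarily small.

**Entropy production.** Caputo and Sinclair (2016) use entropy-production inequalities to obtain convergence rates for nonlinear recombination dynamics, and we follow this general plan. The proof of Theorem 2 borrows two ideas. One is to examine an extremizer where its logarithmic gradient is largest, as Caputo, Münch and Salez (2024) do for Markov chains, building on work of Münch. The other is to follow a triangle together with a fourth vertex, as in McShine's (2000) coupling for triangle reversals in tournaments.

## 3 Theoretical Results

Throughout, $Q=\Phi(P)$ and $\delta_{ij}=p_{ij}-q_{ij}$. Each sketch below is completed in the appendices.

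A *working set* is the input of a call to Quicksort. Let $V_i$ be the working set in which $i$ is the pivot, or $\{i\}$ if there is none. For a pair or a triple $S$, define
$$r_S=\mathbf E\Big[\sum_{\text{working sets }V\supseteq S}\frac1{|V|}\Big].$$
Pivots are uniform, so $r_S=\mathbf P[S\subseteq V_i]$ for *each* $i\in S$. The first call alone gives $r_S\ge1/n$. We write $r_c$ for the weight of the vertex set of $c$. The first lemma is the known decomposition.

**Lemma 1.** *With sums over $k\notin\{i,j\}$,*
$$q_{ij}=2r_{ij}p_{ij}+\sum_k r_{ijk}\,p_{ik}p_{kj},\tag{3}$$
$$\delta_{ij}=\sum_k r_{ijk}\,(p_{ij}p_{jk}p_{ki}-p_{ik}p_{kj}p_{ji}).\tag{4}$$
*In particular, $P$ and $Q$ have the same scores.*

*Proof.* When a working set is formed, no two of its items have been compared. The order of $i$ and $j$ is settled exactly once, either when one of them is the pivot or when another pivot $k$ separates them. This gives (3). Substituting (3) into $\delta_{ij}=p_{ij}q_{ji}-p_{ji}q_{ij}$ gives (4). The summand in (4) is antisymmetric in $j$ and $k$, so $\sum_j\delta_{ij}=0$. ∎

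By (4), Quicksort pushes every triangle towards balance. However, it makes all these pushes simultaneously, and together they could overshoot. The next lemma shows that the entropy nevertheless increases.

**Lemma 2.** *Let $G=H(Q)-H(P)$ and $w_{ij}=2r_{ij}+\sum_k r_{ijk}p_{ik}p_{kj}$. Then*
$$G=\sum_{i\ne j}w_{ij}\,\ell(p_{ij},q_{ij})+\sum_c r_c\,\ell(P(c),Q(\bar c))+\frac12\sum_i\mathbf E\Big[\Big(\sum_{j\in V_i}\delta_{ij}\Big)^2\Big]-\sum_{i<j}r_{ij}\delta_{ij}^2.\tag{5}$$
*Consequently,*
$$\|P-Q\|^2\le6G,\qquad \mathrm{KL}(P\Vert Q)\le nG,\qquad\sum_c\ell(P(c),Q(\bar c))\le nG.\tag{6}$$

*Proof (sketch).* Expand both entropies over pairs and triples. After the terms in $\ell$ are extracted, each triple leaves a quadratic form in $\delta$. Because $r_{ijk}=\mathbf P[j,k\in V_i]$, these forms assemble into squares, up to diagonal terms. Pinsker's inequality absorbs the diagonal terms. ∎

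This leads to our main result.

**Theorem 1.** *For every comparison matrix $P$ and every $\theta$,*
$$\mathrm{KL}(\Phi(P)\Vert\mathrm{BT}(\theta))\le\mathrm{KL}(P\Vert\mathrm{BT}(\theta))-\tfrac16\|P-\Phi(P)\|^2 .$$
*The iterates $P_t$ converge to the ML fit $P^*$. Moreover, $\Phi(P)=P$ if and only if $P\in\mathcal B$.*

*Proof.* By (2) and Lemma 1, the two divergences differ by exactly $G$, so the inequality follows from (6). All the $P_t$ have the same fit $P^*$, and convergence follows from Proposition 1 and Theorem 3(a) below. A fixed point therefore equals its fit and lies in $\mathcal B$. Conversely, the triangles of a matrix in $\mathcal B$ are balanced, so it is fixed by (4). This last implication is Ailon's theorem. ∎

### 3.1 From Triangles to the Fit

Lemma 2 suggests that the entropy stalls only when the triangles are nearly balanced. To use this, we must pass from triangles to the whole matrix. We measure imbalance by
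$$J(P)=\sum_c\ell(P(c),P(\bar c))\qquad\text{and}\qquad K(P)=\frac12\sum_c\frac{(P(c)-P(\bar c))^2}{P(c)+P(\bar c)},$$
with $0/0=0$. A triple whose two orientations have probabilities $A$ and $B$ contributes $(A-B)\log(A/B)$ to $J$ and $(A-B)^2/(A+B)$ to $K$.

**Theorem 2.** *Every interior comparison matrix satisfies $D(P)\le J(P)$. No smaller absolute constant can be placed in front of $J$.*

*Proof (sketch).* Minimize $J-D$ over the matrices with the scores of $P$. At the minimizer, take the triangle with the largest ratio of the two orientations, and perturb the matrix around it. If this triangle is unbalanced, its own term in $J$ changes faster than $D$ does, and each fourth item contributes with the same sign. Hence the minimizer is balanced. ∎

The quantity $J$ can be infinite on the boundary. The next lemma replaces it by $K$, in two ways.

**Lemma 3.** *For every comparison matrix $P$, every $\varepsilon\in(0,1]$ and every integer $m\ge2$,*
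$$D(P)\le C\log(2n/\varepsilon)\,K(P)+\varepsilon,\tag{7}$$
$$\frac{D(P)}{n^2}\le C(m\log m)^3\,\frac{K(P)}{n^3}+\frac5m.\tag{8}$$

*Proof (sketch).* For (7), add a little noise and apply Theorem 2. For (8), apply (7) to a random sample of items whose size depends only on $m$. ∎

### 3.2 Number of Rounds

The last bound in (6) compares the triangles of $P$ with those of $Q$. It controls the imbalance of their midpoint.

**Lemma 4.** *Let $M=(P+Q)/2$. Then*
$$K(M)\le34\,nG\qquad\text{and}\qquad D(Q)\le D(M)+\min\{nG/2,\ 2n\sqrt G\}.$$

Since $G=D(P)-D(Q)$, Lemmas 3 and 4 bound the remaining misfit by the progress made in one round. Iterating gives the following rates.

**Theorem 3.** *For every comparison matrix $P$ and every $\varepsilon\in(0,1/2]$:*

*(a) $D(P_t)\le\varepsilon$ whenever $t\ge Cn\log^2(2n/\varepsilon)$;*

*(b) $D(P_t)\le\varepsilon n^2$ whenever $t\ge C\varepsilon^{-3}\log^3(1/\varepsilon)$;*

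*(c) if $P$ is interior, then $D(P_{t+1})\le\big(1-\frac1{104n}\big)D(P_t)$ for all sufficiently large $t$.*

One might expect a logarithmic number of rounds to suffice, since Quicksort typically has logarithmic depth. The next theorem rules this out.

**Theorem 4.** *For every $n\ge3$, there is a comparison matrix $P$ such that $P_1$ is interior and*
$$D(P_t)\ge n^{-9}e^{-36t/n}\qquad\text{for all }t\ge0.$$

*Proof (sketch).* Place one item between two large, well-separated groups, so that every unbalanced triangle contains this item and one member of each group. Quicksort splits such a triple quickly, and its weight $r_c$ is $O(1/n)$. ∎

Thus the worst-case asymptotic contraction factor is $1-\Theta(1/n)$. For $\varepsilon\le n^{-10}$, the worst-case number of rounds needed to reach misfit $\varepsilon$ lies between $\frac1{360}n\log(1/\varepsilon)$ and $Cn\log^2(1/\varepsilon)$.

## 4 Conclusion

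Quicksort conserves scores and produces entropy, and its equilibria are exactly the BT models and their limits. The ML fit is therefore singled out by the sorting algorithm itself, even when the model is misspecified. We do not suggest iterated sorting as a practical way to compute the fit.

Two quantitative questions remain open. We do not know whether the second logarithm in Theorem 3(a) is needed, and we do not claim that the exponent in Theorem 3(b) is optimal.

## Appendix A: Proofs

### A.1 Lemma 2

By (3), $q_{ij}\ge2p_{ij}/n$ and $q_{ij}\ge p_{ik}p_{kj}/n$. Hence every logarithm below that has a positive coefficient is finite.

Let $y_{ij}=\sum_k r_{ijk}p_{ij}p_{jk}p_{ki}$. Equations (3) and (4) give
$$q_{ij}=w_{ij}p_{ij}+y_{ji},\qquad p_{ij}=w_{ij}p_{ij}+y_{ij}.$$
Substitute these for the coefficients in $H(X)=-\sum_{i\ne j}x_{ij}\log x_{ij}$. We obtain
$$G=\sum_{i\ne j}w_{ij}p_{ij}\log\frac{p_{ij}}{q_{ij}}+\sum_{i\ne j}y_{ij}\log\frac{p_{ij}}{q_{ji}}
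=\sum_{i\ne j}w_{ij}p_{ij}\log\frac{p_{ij}}{q_{ij}}+\sum_c r_cP(c)\log\frac{P(c)}{Q(\bar c)}.$$
So $G$ equals the first two sums in (5) plus
$$\Lambda=\sum_{i\ne j}w_{ij}\delta_{ij}+\sum_c r_c\,(P(c)-Q(c)).$$

The terms $2r_{ij}\delta_{ij}$ cancel by antisymmetry, and we group the rest by triples. Fix a triple, orient it as $c$, and number its edges $1,2,3$. Write $\bar p_e=1-p_e$. Leaving out the factor $r_c$, its contributions to the two sums in $\Lambda$ are
$$\sum_{\rm cyc}\delta_1(\bar p_2\bar p_3-p_2p_3)$$
and
$$\prod_e p_e+\prod_e\bar p_e-\prod_e(p_e-\delta_e)-\prod_e(\bar p_e+\delta_e)=\sum_{\rm cyc}\delta_1(p_2p_3-\bar p_2\bar p_3)-\sum_{\rm cyc}\delta_1\delta_2 .$$
The linear terms cancel. Using $-\delta_{ki}\delta_{ij}=\delta_{ik}\delta_{ij}$, $r_{ijk}=\mathbf P[j,k\in V_i]$ and $r_{ij}=\mathbf P[j\in V_i]$, we find
$$\Lambda=\sum_i\sum_{\substack{j<k\\ j,k\ne i}}r_{ijk}\delta_{ij}\delta_{ik}=\frac12\sum_i\mathbf E\Big[\Big(\sum_{j\in V_i}\delta_{ij}\Big)^2\Big]-\sum_{i<j}r_{ij}\delta_{ij}^2 .$$
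This proves (5).

Let $S_1$ and $S_2$ be the first two sums in (5). Since $w_{ij}\ge2r_{ij}$,
$$S_1\ge2\sum_{i<j}r_{ij}\,\mathrm{kl}(p_{ij},q_{ij})\ge4\sum_{i<j}r_{ij}\delta_{ij}^2 .$$
Therefore $G\ge\frac34S_1+S_2$. The last two bounds in (6) follow from $r_S\ge1/n$.

For the first bound, note that $w_{ij}\ge q_{ij}$ by (3). Each pair has an orientation with $q_{ij}\ge1/2$, and by (1) this orientation contributes at least $\delta_{ij}^2/4$ to $S_1$. Hence $G\ge\frac3{16}\|P-Q\|^2$. ∎

### A.2 Theorem 2

Consider the compact polytope of comparison matrices with the scores of $P$. On it, $J$ is lower semicontinuous and $D=H(P^*)-H$ is continuous. Let $X$ minimize $J-D$. Since $P$ is interior, $J(X)<\infty$. It suffices to show that $X$ is BT, for then the minimum is zero.

**The minimizer is interior.** For every nonempty proper subset $S$ of the items,
$$\sum_{i\in S,\,j\notin S}x_{ij}=\sum_{i\in S}s_i-\binom{|S|}2=\sum_{i\in S,\,j\notin S}p_{ij}>0 .$$
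So the digraph of positive entries of $X$ is strongly connected. Suppose that $x_{ij}=0$, and let $i\to u\to v$ be the first two steps of a shortest path from $i$ to $j$. Then $x_{iv}=0$. The triangle $c=(i\to u\to v\to i)$ has $X(c)>0=X(\bar c)$, which contradicts $J(X)<\infty$.

**The first-order condition.** Let
$$\Gamma_{ijk}=\log\frac{x_{ij}x_{jk}x_{ki}}{x_{ji}x_{kj}x_{ik}},$$
and relabel the items so that $\Gamma=\Gamma_{123}$ is the largest of these numbers. If $\Gamma=0$, then $X$ is BT. Suppose that $\Gamma>0$.

Increase $x_{ij}$ and decrease $x_{ji}$ at unit rate, for $ij\in\{12,23,31\}$. This preserves the scores, so $J$ and $D$ have the same derivative in this direction. The derivative of $D$ is $\Gamma$.

Let $f(u)=u+1-e^{-u}$, an increasing function. The derivative of $(A-B)\log(A/B)$ with respect to $A$ is $f(\log(A/B))$. Hence the derivative of $J$ is
$$\sum_{ij\in\{12,23,31\}}\ \sum_{k\ne i,j}\big[x_{jk}x_{ki}\,f(\Gamma_{ijk})-x_{ik}x_{kj}\,f(-\Gamma_{ijk})\big].\tag{9}$$
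We show that (9) exceeds $\Gamma$, which is a contradiction.

**Terms with $k\le3$.** Here $\Gamma_{ijk}=\Gamma$, and both $f(\Gamma)$ and $-f(-\Gamma)$ exceed $\Gamma$. The six coefficients add up to the expected number of directed two-step paths in a tournament on $\{1,2,3\}$ drawn from $X$. Every such tournament has at least one of these paths. So these terms add up to more than $\Gamma$.

**Terms with a fixed $k>3$.** Let $U_1,U_2,U_3$ be independent bits with $\mathbf P[U_i=1]=x_{ik}$. The terms add up to the expectation of
$$\sum_{ij\in\{12,23,31\}}\big[\mathbf 1\{U_i<U_j\}\,f(\Gamma_{ijk})-\mathbf 1\{U_i>U_j\}\,f(-\Gamma_{ijk})\big].$$
If the bits are all equal, this sum vanishes. Otherwise, the cycle has one ascending edge $e$, one descending edge $e'$ and one level edge $e''$. The sum is then $f(\Gamma_{ek})-f(-\Gamma_{e'k})$. Since $\Gamma_{12k}+\Gamma_{23k}+\Gamma_{31k}=\Gamma$ and $\Gamma$ is maximal,
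$$\Gamma_{ek}+\Gamma_{e'k}=\Gamma-\Gamma_{e''k}\ge0 .$$
As $f$ is increasing, the sum is nonnegative. This proves $D\le J$.

**Sharpness.** Take $n=3$, $p_{12}=p_{23}=x$ and $p_{13}=z=x^{3/2}$, and let $x\to0$. Then $J(P)\sim\frac12z\log(1/x)$. The matrix with $p_{13}=0$ and $p_{12}=p_{23}=x+z$ has the same scores, so
$$D(P)\ge2h(x+z)-2h(x)-h(z)\sim\tfrac12z\log(1/x).\qquad∎$$

### A.3 Lemma 3

Since $u\coth(u/2)\le2+u$ for $u>0$, Theorem 2 implies that every interior $X$ satisfies
$$D(X)\le\Big(2+\max_c\log\frac{X(c)}{X(\bar c)}\Big)K(X).\tag{10}$$

**Proof of (7).** For $0<\tau\le1/4$, let $x_{ij}=(1-2\tau)p_{ij}+\tau$. By (2), $D+H$ is an infimum of affine functions of the matrix, so it is concave. It is at most $\binom n2\log2$, with equality at the constant matrix $1/2$. Hence $D(X)+H(X)\ge D(P)+H(P)$.

An outcome under $X$ is an outcome under $P$ flipped with probability $\tau$, so $H(X)\le H(P)+\binom n2h(\tau)$. It follows that $D(P)\le D(X)+n^2h(\tau)$.

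The partial derivatives of $(A-B)^2/(A+B)$ lie in $[-3,1]$, and $|X(c)-P(c)|\le3\tau$. Therefore $K(X)\le K(P)+3\tau n^3$. By (10),
$$D(P)\le\big(2+3\log(1/\tau)\big)\big(K(P)+3\tau n^3\big)+n^2h(\tau).$$
The terms not involving $K(P)$ add up to at most $Cn^3\sqrt\tau$. Choose $\tau$ to be a small constant multiple of $\varepsilon^2/n^6$.

**Proof of (8).** We use the standard stability argument for ridge-regularized estimators. Let
$$\gamma=\frac1{4m^3\log^2m},\qquad k=1+\lceil1/\gamma\rceil .$$
Draw items $I_1,\dots,I_k$ independently and uniformly, and let $\hat P$ be the $k\times k$ comparison matrix with $\hat p_{ab}=p_{I_aI_b}$. Recall that $p_{ii}=1/2$. Triangles with a repeated item are balanced, so
$$\mathbf E[K(\hat P)]=6\binom k3K(P)/n^3.\tag{11}$$
For $\theta\in\mathbf R^n$ and $\varphi\in\mathbf R^k$, define
$$F(\theta)=\frac2{n^2}\mathrm{KL}(P\Vert\mathrm{BT}(\theta))+\frac\gamma n\sum_i\theta_i^2,\qquad
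\hat F(\varphi)=\binom k2^{-1}\mathrm{KL}(\hat P\Vert\mathrm{BT}(\varphi))+\frac\gamma k\sum_a\varphi_a^2 .$$

*Step 1: the sample retains the regularized misfit.* Let $\theta$ minimize $F$, and put $\xi_{ij}=\mathrm{BT}(\theta)_{ij}-p_{ij}$ and $\varphi_a=\theta_{I_a}$. Then $\mathbf E[\hat F(\varphi)]=F(\theta)$, and
$$\partial_a\hat F(\varphi)=\frac2k\Big[\frac1{k-1}\sum_{b\ne a}\xi_{I_aI_b}+\gamma\theta_{I_a}\Big].$$
The condition $\nabla F(\theta)=0$ reads $\frac1n\sum_j\xi_{ij}+\gamma\theta_i=0$. So, given $I_a$, the bracket is an average of $k-1$ independent centered variables. By Pinsker's inequality, $n^{-2}\sum_{i,j}\xi_{ij}^2\le F(\theta)/2$. Hence
$$\mathbf E\big[|\nabla\hat F(\varphi)|^2\big]\le\frac{2F(\theta)}{k(k-1)}.$$
The function $\hat F$ is $(2\gamma/k)$-strongly convex, so $\min\hat F\ge\hat F(\varphi)-\frac k{4\gamma}|\nabla\hat F(\varphi)|^2$. Taking expectations,
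$$\mathbf E[\min\hat F]\ge F(\theta)\Big(1-\frac1{2\gamma(k-1)}\Big)\ge\frac{F(\theta)}2\ge\frac{D(P)}{n^2}.\tag{12}$$

*Step 2: regularization costs little.* Take any $\varphi\in\mathbf R^k$, relabeled in increasing order, and let $u=\lceil k/m\rceil$. Call $\varphi_u,\varphi_{2u},\dots$ the *anchors*. There are at most $m$ of them. Let $W$ be the set of real numbers within distance $\log m$ of an anchor, and let $\varphi'_a$ be the Lebesgue measure of $W\cap(-\infty,\varphi_a]$. Then $0\le\varphi'_a\le2m\log m$, so the penalty term of $\hat F(\varphi')$ is at most $1/m$.

Passing from $\varphi$ to $\varphi'$ preserves the weak order and does not enlarge any gap. Shrinking a gap to $g\ge0$ increases the divergence of that pair by at most $\log(1+e^{-g})$.

If $b-a\ge u-1$, then an anchor lies in $[\varphi_a,\varphi_b]$. The new gap is either unchanged or at least $\log m$, so the increase is at most $1/m$. The other pairs make up a fraction at most $2(u-2)/(k-1)\le2/m$ of all pairs, and each costs at most $\log2$. Taking the infimum over $\varphi$,
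$$\min\hat F\le\binom k2^{-1}D(\hat P)+\frac4m.\tag{13}$$

*Step 3.* Apply (7) to $\hat P$ with $\varepsilon=1$, and combine it with (11)–(13):
$$\frac{D(P)}{n^2}\le Ck\log k\,\frac{K(P)}{n^3}+\binom k2^{-1}+\frac4m .$$
Since $k\log k\le C(m\log m)^3$ and $\binom k2\ge m$, this proves (8). ∎

### A.4 Lemma 4 and Theorem 3

**Proof of Lemma 4.** Fix a directed triangle $c$ with edges $1,2,3$. Let $d_e=\delta_e/2$ and $Z=M(c)+M(\bar c)$. Expanding $p_e=m_e+d_e$ and $q_e=m_e-d_e$ gives
$$\tfrac12(P(c)+Q(c))=M(c)+R_c,\qquad R_c=m_1d_2d_3+m_2d_3d_1+m_3d_1d_2 .$$
Since $|d_e|\le m_e\le1$, we have both $|R_c|\le3M(c)$ and $|R_c|\le\sum_ed_e^2$. The same holds for $\bar c$, so
$$R_c^2+R_{\bar c}^2\le\tfrac34Z\sum_e\delta_e^2 .$$
Moreover, $P(c)\le8M(c)$ and $Q(\bar c)\le8M(\bar c)$. By (1),
$$(P(c)-Q(\bar c))^2\le16Z\,\ell(P(c),Q(\bar c)),$$
and likewise with $c$ and $\bar c$ exchanged. Now write
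$$M(c)-M(\bar c)=\tfrac12(P(c)-Q(\bar c))-\tfrac12(P(\bar c)-Q(c))-R_c+R_{\bar c}.$$
By the Cauchy–Schwarz inequality,
$$\frac{(M(c)-M(\bar c))^2}Z\le16\,\ell(P(c),Q(\bar c))+16\,\ell(P(\bar c),Q(c))+3\sum_e\delta_e^2 .$$
Each pair lies in fewer than $n$ triples. Summing over triples and using (6), we get $K(M)\le16nG+18nG$.

For the second claim, $P$, $Q$ and $M$ have the same scores, and $D(Q)\le D(P)$. By Proposition 1,
$$D(Q)-D(M)\le H(M)-\tfrac12\big(H(P)+H(Q)\big)=\tfrac12\big(\mathrm{KL}(P\Vert M)+\mathrm{KL}(Q\Vert M)\big).$$
The midpoint minimizes $X\mapsto\mathrm{KL}(P\Vert X)+\mathrm{KL}(Q\Vert X)$. Taking $X=Q$ bounds the right side by $\frac12\mathrm{KL}(P\Vert Q)\le nG/2$. Using $\log x\le x-1$ instead, and omitting terms with $m_{ij}=0$, bounds it by
$$\sum_{i\ne j}\frac{\delta_{ij}^2}{4m_{ij}}\le\sum_{i<j}|\delta_{ij}|\le n\sqrt{3G}.\qquad∎$$

**Proof of Theorem 3.** We apply the lemmas to $P_t$ and $P_{t+1}$, with midpoint $M_t$. Write $D_t=D(P_t)$, so that the entropy gain is $G_t=D_t-D_{t+1}\ge0$.

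(a) Let $L=\log(2n/\varepsilon)$. Lemma 4 and (7), applied to $M_t$, give $D_{t+1}\le CnLG_t+\varepsilon/2$. As long as $D_{t+1}>\varepsilon$, it follows that
$$D_t\ge\Big(1+\frac1{2CnL}\Big)D_{t+1}.$$
Since $D_0\le n^2$, this can happen only $O(nL^2)$ times.

(b) Let $g_t=G_t/n^2$. Lemma 4 and (8) give
$$D_{t+1}/n^2\le C(m\log m)^3g_t+5/m+2\sqrt{g_t}.$$
Suppose that $D_{t+1}/n^2>\eta$, with $\eta\le1/2$. Choosing $m=\lceil10/\eta\rceil$ shows that $g_t\ge\eta^4/(C\log^3(1/\eta))$. Hence $D_t/n^2$ spends $O(\eta^{-3}\log^3(1/\eta))$ rounds in $(\eta,2\eta]$. Sum this over $\eta=1/4,1/8,\dots$, down to the first value that is at most $\varepsilon$.

(c) By (3), every $P_t$ is interior. By (a) and Proposition 1, $M_t$ converges to the interior BT matrix $P^*$. So the maximum in (10) is eventually at most $1$ for $X=M_t$. Lemma 4 then gives
$$D_{t+1}\le3K(M_t)+nG_t/2\le103\,n\,(D_t-D_{t+1}),$$
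which implies the claim. ∎

## Appendix B: A Slow Instance

We prove Theorem 4. Split the items into a lower group of size $n_1=\lfloor(n-1)/2\rfloor$, a middle item $o$, and an upper group of size $n_2=\lceil(n-1)/2\rceil$. Note that $n_1n_2\ge n^2/9$.

Let $z_0=n^{-4}$. For $z\in[0,z_0]$, define a matrix $X^z$ as follows. Entries within a group equal $1/2$. For $i$ in the lower group and $j$ in the upper group,
$$x_{ij}=z,\qquad x_{io}=u=n_2(z_0-z),\qquad x_{oj}=v=n_1(z_0-z).$$
All these matrices have the same scores. We start from $P=X^{z_0}$.

**The recursion.** The map $\Phi$ preserves the scores and the symmetry within each group, so $\Phi(X^z)$ is determined by its entry $(i,j)$. Triangles with two items in the same group are balanced. By (4), the new value of $z$ is therefore $z-r(z)\kappa(z)$, where $r(z)$ is the weight $r_{ioj}$ under $X^z$ and
$$\kappa(z)=z(1-u)(1-v)-uv(1-z).$$
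We have $r(z)\le1/3$, because the three events $\{i,o,j\}\subseteq V_k$, for $k\in\{i,o,j\}$, are disjoint. Furthermore,
$$\kappa'(z)=(1-u)(1-v)+uv+n_2\big[z(1-v)+v(1-z)\big]+n_1\big[z(1-u)+u(1-z)\big],$$
so that $0<\kappa'\le1+n^2z_0\le3/2$.

Since $\kappa(0)<0$ and $\kappa(z_0)=z_0$, the function $\kappa$ has a unique root $z^*\in(0,z_0)$, and $z_0-z^*\ge2z_0/3$. The matrix $X^{z^*}$ is interior and balanced, so it equals $P^*$. By induction and the mean value theorem, $P_t=X^{z_t}$, where $z^*<z_{t+1}<z_t$ and
$$z_{t+1}-z^*\ge\big(1-\tfrac32r(z_t)\big)(z_t-z^*)\ge e^{-3r(z_t)}(z_t-z^*).\tag{14}$$
In particular, $P_1$ is interior.

**The weight of a triple.** First replace $z$, $u$ and $v$ by zero, and let $r^\circ$ be the resulting weight. Follow the working sets that contain $o$. Let $Y_d$ and $Y'_d$ count the lower and upper items in the one at depth $d$, and set both to zero if there is no such set.

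A lower pivot keeps all upper items with $o$, and keeps each other lower item with probability $1/2$. An upper pivot acts symmetrically. Hence $\mathbf E[Y_dY'_d]\le2^{-d}n_1n_2$. Summing the definition of $r_{ioj}$ over $i$ and $j$,
$$n_1n_2\,r^\circ=\sum_{d\ge0}\mathbf E\Big[\frac{Y_dY'_d}{Y_d+Y'_d+1}\Big]\le\frac12\sum_{d\ge0}\sqrt{\mathbf E[Y_dY'_d]}\le1.71\sqrt{n_1n_2}.$$
So $r^\circ\le5.13/n$.

Restoring $z$, $u$ and $v$ changes each entry by at most $nz_0$. We can couple the two random tournaments so that they differ with probability at most $\binom n2nz_0\le1/(2n)$. Therefore $r(z)\le6/n$.

Finally, Proposition 1 and (14) give
$$D(P_t)\ge2(z_t-z^*)^2\ge\tfrac89\,n^{-8}e^{-36t/n}\ge n^{-9}e^{-36t/n}.\qquad∎$$
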